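# Sweep Decompositions and Highly Parallelizable Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean conjunctive queries that are acyclic or of bounded hypertree width can be evaluated in LOGCFL, and hence by fast parallel algorithms. The wider classes of bounded fractional hypertree width and bounded submodular width came with sequential algorithms. For the latter, the best published bounds are fixed-parameter and quasipolynomial time. We show that both classes are highly parallelizable. The query is part of the input, arities are unbounded, and relations are listed explicitly. We introduce *sweep decompositions* and prove, for each fixed $k$ and all queries of submodular width at most $k$: (a) such a decomposition can be computed from the query alone in NC⁴; (b) once it is given, evaluation is in LOGCFL; (c) with no additional input, evaluation and exact counting of satisfying assignments are in NC⁴. By a known hardness theorem it follows that, unless FPT = W[1], every recursively enumerable class of query hypergraphs with fixed-parameter tractable evaluation has evaluation in NC.

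## 1 Introduction and Overview of Results

### 1.1 Conjunctive Queries

A Boolean conjunctive query is a conjunction of relational atoms. A *solution* is an assignment to its variables that makes all atoms true in a given database. The problem BCQ asks whether a solution exists, and #BCQ asks how many there are. Both the query and the database belong to the input, and relations are given as lists of tuples. BCQ is NP-complete and is equivalent to query containment [6] and to constraint satisfaction. It becomes easier when the hypergraph of the query, whose edges are the variable sets of the atoms, is restricted.

**Example 1.1** ([15])**.** The query $Q_m$ has a variable $X_S$ for each $m$-element set $S\subseteq\{1,\dots,2m\}$. It has $2m$ atoms, and the $i$-th contains all $X_S$ with $i\in S$. Covering all variables takes $m+1$ atoms. However, weight $1/m$ on each atom is a fractional cover of total weight 2.

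### 1.2 Acyclic Queries and Hypertree Decompositions

Acyclic queries can be evaluated in polynomial time [23]. Gottlob, Leone and Scarcello showed that this problem is complete for LOGCFL, a subclass of NC². The same holds for bounded query width [7] if a decomposition is supplied [11]. They then introduced hypertree width, and proved that bounded hypertree width keeps evaluation in LOGCFL even if no decomposition is supplied [12]. Thus each of these tractable classes is also highly parallelizable.

### 1.3 Wider Classes of Bounded Width

Two strictly larger classes have been found since.

- **Queries of bounded fractional hypertree width** [15]. These include the queries $Q_m$, whose hypertree width is unbounded. They can be evaluated in polynomial time [15, 19], by extending partial solutions one variable at a time. The LOGCFL algorithm of [12] does not apply, because it stores an assignment as a constant number of pointers to tuples. We know of no earlier LOGCFL bound even for the queries $Q_m$.

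- **Queries of bounded submodular width** [21]. Here BCQ is fixed-parameter tractable, with the hypergraph as parameter. Later algorithms optimize the dependence on the database for a fixed query [1, 2]. Lanzinger [18] obtained quasipolynomial time in the whole input. He notes that bounded fractional hypertree width remains the widest known condition for polynomial time, and that fixed-parameter tractability of counting is open.

Beyond bounded submodular width, evaluation is W[1]-hard on every recursively enumerable class [18]. This leaves the question of whether parallelizability is lost somewhere between hypertree width and this limit.

### 1.4 Sweep Decompositions: Results

We prove that it is not lost.

> For each fixed $k$, the following hold for queries of submodular width at most $k$.
>
> 1. A *complete sweep decomposition* of polynomial size can be computed from the query hypergraph in NC⁴.
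> 2. If this decomposition is given, BCQ is in LOGCFL.
> 3. With no additional input, BCQ, finding a solution, and #BCQ are in NC⁴.
>
> Assume FPT ≠ W[1], and restrict the query hypergraphs to any recursively enumerable class.
>
> 4. BCQ is fixed-parameter tractable iff it is in polynomial time iff it is in NC iff #BCQ is in NC.

By statement 2, after a preprocessing that never reads the database, these queries reduce in logarithmic space to acyclic ones. In statement 3 the exponent 4 does not depend on $k$, although the polynomial bounding the circuit size does.

### 1.5 Ideas and Their Sources

A *sweep* places the atoms on a line and gives each variable an interval, so that every point of the line defines a separator. For each solution, most of these separators carry values that can be described by logarithmically many bits. Two difficulties remain.

First, recursive splitting accumulates separators, which could create superpolynomially many subproblems. We fix all sweeps in advance and choose each new separator so that it avoids the places where old ones survive.

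Second, the short descriptions must be decoded in LOGCFL. Our decoder is efficient only if the intervals have few different lengths. We overcome this by treating decoding as a query on the separator itself, which has sweeps with exponentially fewer lengths.

Using different decompositions for different solutions is due to Marx [20, 21]. Cutting fractional separators at a threshold appears in [21] and in Korchemna et al. [17], who also exploit the fact that small independence number means few scales. Lemma 3.3 is a parallel variant of Lanzinger's bound on fractional balanced separators [18], proved by multiplicative weights [4]. Our cost function is a pointwise form of the entropy argument of [15], and the alternating algorithm is modelled on that of [12]. Shifted dyadic intervals and their maximal inequality are standard in harmonic analysis.

### 1.6 Structure of the Paper

Section 2 fixes notation and lists the results we use. Section 3 constructs single sweeps, and Section 4 assembles them into decompositions. Section 5 contains the evaluation and counting algorithms. Section 6 derives the classification and compares it with the theory of hypertree width.

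## 2 Preliminaries

### 2.1 Databases and Queries

A query $Q$ has a set $V$ of variables and a set $E$ of atoms. We also regard an atom as the set of its variables, and write $E_v$ for the set of atoms containing $v$. Two variables are *adjacent* if they share an atom. Paths, components and independent sets refer to this graph. For a numerical function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$.

Let $R_e$ be the set of assignments to the atom $e$ that make it true. Our algorithms work with an arbitrary family $(R_e)$. An empty $R_e$ means that there is no solution, so we assume all are nonempty.

We fix an integer $n\ge\max(16,|V|+|E|)$. Let $N$ be the least power of two that is at least $n$ and at least $2|R_e|$ for all $e$. Logarithms are binary, and constants may depend on $k$.

For $W\subseteq V$, the *projection* $Q[W]$ is obtained by restricting every atom and its relation to $W$. Atoms without variables are allowed, and we keep the same $n$. A solution of $Q[W]$ is a *local solution on $W$*.

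A *fractional cover* of $U\subseteq V$ is a function $z:E\to\mathbb R_{\ge0}$ with $z(E_v)\ge1$ for all $v\in U$. Its *weight* $z(E)$ bounds the size of every independent subset of $U$, and thus the number of components of $U$.

A *tree decomposition* is a tree labelled by sets of variables, called bags, such that every atom lies in some bag and the bags containing any variable form a subtree. The *submodular width* $subw(Q)$ is the least $k$ with the following property: for every monotone submodular $\mu:2^V\to\mathbb R_{\ge 0}$ with $\mu(\emptyset)=0$ and $\mu(e)\le1$ for all atoms, some tree decomposition has $\mu(B)\le k$ for all bags $B$. The *adaptive width* $adw(Q)$ is defined in the same way with additive $\mu$ only [20].

Clearly $adw(Q[W])\le adw(Q)\le subw(Q)$. **In Sections 3–5 we assume only that $adw(Q)\le k$**, for a fixed integer $k\ge1$.

### 2.2 The Classes LOGCFL and NC

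LOGCFL consists of the problems logspace reducible to a context-free language. NC$^i$ consists of the problems and functions computed by logspace-uniform circuits of polynomial size, bounded fan-in and depth $O(\log^i)$.

**Proposition 2.1** (Ruzzo [22])**.** *LOGCFL is the class of problems accepted by logspace alternating Turing machines with accepting computation trees of polynomial size. It is contained in NC².*

Let $\mathrm L^{\rm LOGCFL}$ be the class of functions computed by logspace transducers with a LOGCFL oracle. These functions are in NC².

**Proposition 2.2** ([5, 13])**.** *LOGCFL is closed under complement and under $\mathrm L^{\rm LOGCFL}$ reductions. For a machine as in Proposition 2.1, an accepting tree for any accepted input can be computed in $\mathrm L^{\rm LOGCFL}$.*

Iterated integer products are computable in logspace [8]. Shortest paths, components and powers of integer matrices are computable in NC² [9]. We also need expander walks.

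**Proposition 2.3** ([3, 10]; see [16])**.** *For each $\delta>0$ there are $\eta<1$ and logspace constructible regular multigraphs of constant degree, one for each square number of vertices, with the following property. A random walk with $j$ vertices and uniform start avoids a given set of density at least $\delta$ with probability at most $\eta^j$.*

## 3 Sweeps

In Sections 3 and 4, $Q$ comes with a fractional cover of $V$ of weight at most $\rho$, where $2\le\rho\le n$. Put $L=\lceil\log\rho\rceil$. By default the cover is constantly 1 and $\rho=n$. Smaller values of $\rho$ are needed only in Section 5.3.

### 3.1 Sweeps and Thresholds

The integers $b$ and $K$ below depend only on $k$ and are fixed in Theorem 3.4.

**Definition 3.1.** A *sweep* consists of weights $y:E\to\frac1n\mathbb N$ with $y(E)\le K$, a map $p:E\to[2,b-2]$, and an interval $J_v$ for each variable $v$, such that:

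1. $J_v$ is of one of three *kinds*: a dyadic interval $[j2^{-i},(j+1)2^{-i})$ with $0\le i\le L$; such an interval shifted by $1/3$; or $\mathbb R$.
2. $p(e)\in J_v$ for all $e\in E_v$.
3. $|J_v|\le8y(E_v)$, where $|J|$ is the length of $J$ and $|\mathbb R|=1$ by convention.

An atom is *live* if it contains a variable with $J_v\ne\mathbb R$. The sweep *spreads* a function $\pi:E\to\mathbb R_{\ge0}$ if, for every interval $I$ of length 4, the live atoms with $p(e)\in I$ have $\pi$-weight at most $\pi(E)/16$.

Adjacent variables have intersecting intervals. Intersecting intervals of the same kind are nested. Every $J_v\neq\mathbb R$ lies in $(1,b-1)$.

The variables with a common interval form a *layer*. Put
$$z_v(e)=8y(e)/|J_v|\ \text{ if }p(e)\in J_v,\qquad z_v(e)=0\ \text{ otherwise}.$$
This function depends only on the layer of $v$, and it is a fractional cover of that layer.

A *threshold* is a multiple of $2^{-L}/3$. The thresholds in $[i,i+1)$ form *block $i$*. A threshold $t$ defines the separator $S_t=\{v: t\in J_v\}$, which is a union of at most $2L+3$ layers.

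**Lemma 3.2.** *Let $t$ be uniform in a block, $X\subseteq E$, and $\lambda>0$.*

*(a) $\Pr[v\in S_t]\,z_v(e)\le8y(e)$ for all $v$ and $e$.*

*(b) The probability that some $v\in S_t$ has $z_v(X)\ge\lambda$ is at most $24y(X)/\lambda$.*

*(c) The probability that some $v\in S_t$ has $E_v\subseteq X$ is at most $24y(X)$.*

**Proof.** Endpoints of intervals are thresholds, so $\Pr[v\in S_t]\le|J_v|$. This gives (a). If $z_v(X)\ge\lambda$, then $|J_v|\le 8y(X\cap p^{-1}(J_v))/\lambda$. Within each kind, the maximal such intervals are disjoint, so their lengths sum to at most $8y(X)/\lambda$. This gives (b), and (c) follows with $\lambda=1$. ∎

Put $\kappa=240K$. Call $t$ *regular* if $z_v(E)\le\kappa$ for all $v\in S_t$. By (b), at least $9/10$ of each block is regular.

### 3.2 Computing a Sweep

Given weights $y_0$ on atoms, the *length* of a variable $v$ is $y_0(E_v)$. The length of a path is the sum of the lengths of its variables. Two atoms, possibly equal, are *close* if a path of length less than 1 starts in one and ends in the other. Put $\varepsilon=2^{-9}$ and $K_0=17k/\varepsilon^2$.

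**Lemma 3.3.** *Given a rational probability distribution $\pi$ on $E$, one can compute in NC³ positive weights $y_0$ with $y_0(E)=K_0$, such that two atoms drawn independently from $\pi$ are close with probability at most $\varepsilon$.*

**Proof.** Start with $\omega(e)=1$ for all $e$, and repeat the following round. Let $y_0=K_0\,\omega/\omega(E)$, and stop if $y_0$ is as required. Otherwise choose a shortest path for each close pair. Let $\mu(v)$ be the probability that a random pair is close and its path contains $v$. Multiply each $\omega(e)$ by $1+\mu(e)/2$.

Shortest paths are chordless, so they have at most two variables in any atom. Hence $\mu(e)\le2$ and $1+\mu(e)/2\ge2^{\mu(e)/2}$. Moreover,
$$\sum_e y_0(e)\mu(e)=\sum_v\mu(v)y_0(E_v)\le1,$$
so $\omega(E)$ grows by a factor of at most $1+1/(2K_0)$.

Suppose that $R=K_0\lceil\log n\rceil$ rounds pass without stopping, and let $\bar\mu$ be the average of their functions $\mu$. Then
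$$R\,\bar\mu(e)/2\le\log\omega(E)\le\log n+R/K_0,$$
so $\bar\mu(e)\le4/K_0$ for all $e$. Since $adw(Q)\le k$, some tree decomposition has $\bar\mu(B)\le4k/K_0$ for all bags.

Assign each atom to a node whose bag contains it, and root the tree. Repeatedly mark a deepest node whose remaining subtree has $\pi$-weight more than $\varepsilon/2$, and discard that subtree. At most $2/\varepsilon$ nodes get marked. Removing them from the original tree leaves pieces of weight at most $\varepsilon/2$.

Let $Z$ be the union of the marked bags. Two atoms joined by a path avoiding $Z$ are assigned to the same piece, and this has probability at most $\varepsilon/2$. So $\mu(Z)\ge\varepsilon/2$ in every round. But $\bar\mu(Z)\le 8k/(\varepsilon K_0)<\varepsilon/2$, a contradiction.

Thus there are $O(\log n)$ rounds, and each is in NC². ∎

**Theorem 3.4.** *There are $b$ and $K$, depending only on $k$, such that a sweep spreading a given rational $\pi$ can be computed in NC³.*

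**Proof.** We may assume that $\pi$ is a probability distribution. Take $y_0$ from Lemma 3.3 and round it up to multiples of $1/n$. Then $y_0(E)\le K_0+1$, and no new close pairs arise.

Call a variable *short* if its length is at most $1/16$. Let $E'$ be the set of atoms containing a short variable. For distinct $e,e'\in E'$, let $d(e,e')$ be the least length of a path of short variables from $e$ to $e'$, or $\infty$ if there is none. Put $d(e,e)=0$. The triangle inequality holds. If $e,e'\in E'$ are not close, then they are distinct and $d(e,e')\ge1$.

*A small net.* Consider the atoms $e\in E'$ with $1\le d(e,e')<\infty$ for some $e'$. Greedily choose among them a maximal set $A$ with pairwise distances greater than $1/4$.

Each $c\in A$ is the start of a shortest path of short variables of length at least 1. This path has a prefix of length in $[1/16,1/8)$. An atom contains at most two variables of the prefix, so the atoms meeting it have $y_0$-weight at least $1/32$. They lie within distance $1/8$ of $c$, so these sets of atoms are disjoint for different $c$. Hence $|A|\le K_1:=32(K_0+1)$.

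*The map $p$.* Number the classes of the relation $d<\infty$ by distinct vectors in $\{0,1\}^{\lceil\log n\rceil}$. A random affine function modulo the prime 521 gives them pairwise independent uniform colours in $\{0,\dots,520\}$. Let $\chi(e)$ be the colour of the class of $e$. Choose independent uniform $a_c\in\{0,\dots,520\}$ for $c\in A$. Put $p(e)=2$ outside $E'$, and for $e\in E'$ put
$$p(e)=2+10\chi(e)+20\sum_{c\in A}a_c\psi_c(e),\qquad \psi_c(e)=\max(0,1-d(e,c)).$$
The values lie in $[2,b-2]$ for a constant $b$.

Let $e,e'\in E'$ not be close. If $d(e,e')=\infty$, their colours are independent. Otherwise some $c\in A$ is within distance $1/4$ of $e$, and then $\psi_c(e)-\psi_c(e')\ge1/2$. Fix all random quantities in $p(e)-p(e')$ except $\chi(e)$ in the first case and $a_c$ in the second. The 521 possible differences are at least 10 apart, so $\Pr[|p(e)-p(e')|\le4]\le1/521$.

Hence, for some outcome, two atoms drawn from $\pi$ lie in $E'$ and satisfy $|p(e)-p(e')|\le4$ with probability at most $\varepsilon+1/521\le16^{-2}$. We find it by trying the polynomially many outcomes in parallel. Every interval of length 4 then receives weight at most $1/16$ from $E'$.

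*Weights and intervals.* Let $K_2=20\cdot520K_1$. Let $y$ be $K_2y_0$ plus the given cover divided by $\rho$, rounded up to multiples of $1/n$. Then $y(E)\le K:=K_2(K_0+1)+2$, and $y(E_v)\ge1/\rho$ for all $v$.

If $y(E_v)>1/4$, put $J_v=\mathbb R$. Otherwise $v$ is short, so $p(E_v)$, as a set of points, has diameter at most $K_2y_0(E_v)\le y(E_v)$. Take the largest $i$ with $y(E_v)\le2^{-i}/4$. Then $0\le i\le L$ and $2^{-i}<8y(E_v)$. Endpoints of shifted and unshifted dyadic intervals of length $2^{-i}$ are at least $2^{-i}/3$ apart. So one such interval contains all these points, and we take it as $J_v$.

All live atoms lie in $E'$, so the sweep spreads $\pi$. ∎

## 4 Sweep Decompositions are Efficiently Computable

### 4.1 The Plan

Let $D$ be least with $8^D>16Kn$. The *plan* is the complete $b$-ary tree of depth $D$. It has polynomial size. Each node $u$ carries a function $\pi_u$ and a sweep spreading $\pi_u$, whose weights we call $y_u$. At the root, $\pi_u$ is constantly $1/n$.

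For $-1\le i\le b+1$, the *anchor* $\theta_i$ of $u$ is the first regular threshold in block $i$. For the $i$-th child $w$ of $u$, where $0\le i<b$, put
$$X(w)=\{e\text{ live}:\theta_{i-1}\le p(e)<\theta_{i+2}\},\qquad \pi_w=8\,(\pi_u\mathbf 1_{X(w)}+y_u).$$
For a downward path $u=u_0,u_1,\dots,u_j=w$ with $j\ge1$, put $X(u,w)=X(u_2)\cap\dots\cap X(u_j)$. This is $E$ if $j=1$. Intuitively, it contains the atoms where a separator chosen at $u$ can still matter at $w$.

**Lemma 4.1.**

*(a) If $w$ is at distance $j\ge 1$ below $u$, then $y_u(X(u,w))\le16K\cdot8^{-j}$.*

*(b) Let $r$ be a proper ancestor of $u$. An atom lies in $X(r,w)$ for at most $3^j$ nodes $w$ at distance $j$ below $u$, and only if it lies in $X(r,u)$.*

*(c) No atom lies in all sets $X(w)$ along a path from the root to a leaf.*

**Proof.** Spreading gives $\pi_u(X(w))\le\pi_u(E)/16$ for each child $w$. By induction, $\pi_w(E)\le16K$ at all nodes. Also by induction, $\pi_w\ge8^jy_u$ on $X(u,w)$, which proves (a). An atom as in (c) would have weight at least $8^D/n>16K$ at the leaf. For (b), note that an atom lies in $X(w)$ for at most three children $w$ of any node. ∎

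### 4.2 Balanced Charges

The following device limits what old separators leave behind. We use it twice, once for the structure of the query and once for the data. Put $\Lambda=10^5K$.

A *charge* at $u$ is a family $F=(f_r)$ of functions $E\to\mathbb R_{\ge0}$, one for each proper ancestor $r$ of $u$. For $w$ equal to or below $u$, put
$$load(w)=\sum_r f_r(X(r,w)).$$
The charge is *balanced* if $load(w)\le\Lambda(1+2^{-j})$ for all $w$ at distance $j\ge0$ below $u$. A function $f:E\to\mathbb R_{\ge0}$ is *acceptable* for $F$ if
$$load(w)+2f(X(u,w))\le\Lambda(1+2^{1-j})$$
for all $w$ at distance $j\ge1$ below $u$.

**Lemma 4.2.** *Let $F$ be a balanced charge at an inner node $u$.*

*(a) If $f$ and $f'$ are acceptable, then $f(E)\le\Lambda$. Moreover, a charge at a child of $u$ is balanced if its function for $u$ is at most $f+f'$ and its other functions are at most those of $F$.*

*(b) A random $f$ with $\mathbb E f(e)\le24y_u(e)$ for all $e$ is acceptable with probability at least $9/10$.*

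**Proof.** For (a), take $j=1$ for the first claim. For the second, average the inequalities for $f$ and $f'$.

For (b), call $w$ heavy if $load(w)>\Lambda/2$. By Lemma 4.1(b), the loads at distance $j$ sum to at most $3^j\,load(u)\le2\Lambda3^j$. So at most $4\cdot3^j$ of these nodes are heavy.

The function $f$ is acceptable provided that $f(E)\le\Lambda/4$, and that $f(X(u,w))\le\Lambda2^{-j-1}$ for each heavy $w$ at distance $j\ge1$. By Markov's inequality and Lemma 4.1(a), this fails with probability at most
$$\frac{96K}{\Lambda}+\sum_{j\ge1}4\cdot3^j\cdot\frac{384K\,8^{-j}\,2^{j+1}}{\Lambda}=\frac{9312K}{\Lambda}<\frac1{10}.\qquad∎$$

### 4.3 Positions

A *position* is a tuple $P=(u,W,o,C)$. Here $u$ is a node of the plan, $W$ is a set of variables whose values are remembered, and $C$ is a nonempty set of variables still to be processed. The map $o$ gives each $v\in W$ a proper ancestor of $u$, called its *origin*. In an *initial* position, $u$ is the root, $W=\emptyset$, and $C$ is a component of $V$.

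A *step* is a pair of thresholds $t<t'$ in $[0,b)$ that lie in the same block or in consecutive blocks. Its *slab*, in the sweep of $u$, is $M=\{v:J_v\subseteq(t,t')\}$. The step leads from $P$ to the following *successors* $(u',W',o',C')$:

- $u'$ is child number $\lfloor t\rfloor$ of $u$.
- $W'=S_t\cup S_{t'}\cup(W\cap M)$.
- $o'$ equals $u$ on $S_t\cup S_{t'}$, and agrees with $o$ on $W\cap M$.
- $C'$ is any component of $C\cap M$.

By Definition 3.1,
$$v\in M\ \Longrightarrow\ E_v\subseteq X(u')\text{ and all neighbours of }v\text{ lie in }M\cup S_t\cup S_{t'}.\tag{1}$$

**Lemma 4.3.** *Let $(u,W,o,C)$ be reached from an initial position by steps. Let $T_r=S_t\cup S_{t'}$ for the step taken at the ancestor $r$.*

*(a) $C$ is a component of $V\setminus W$, and $u$ is not a leaf.*

*(b) For $v\in W$, the origin $o(v)$ is the last $r$ with $v\in T_r$, and $E_v\subseteq X(o(v),u)$.*

*(c) If $v\in W$, then every neighbour of $v$ in $T_{o(v)}$ lies in $W$.*

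**Proof.** We use induction on the number of steps.

(a) $C'$ is connected and disjoint from $W'$. A neighbour of $C'$ outside $C'$ lies in $C\cup W$ but not in $C\cap M$. By (1), it lies in $W'$. Also by (1), an atom meeting $C'$ lies in all sets $X(w)$ on the path to $u'$. So $u'$ is not a leaf, by Lemma 4.1(c).

(b), (c) Both are immediate for $v\in S_t\cup S_{t'}$. For $v\in W\cap M$ they follow from the induction hypothesis and (1). ∎

We now restrict the steps. Choose the least positive integers $h$ and $g$ such that
$$2\kappa D(2L+3)\cdot384K\sum_{j>h}(3/8)^j\le\tfrac1{10},\qquad 3\cdot2^{-g}\,b^h(b+3)(2L+3)\kappa\le\tfrac1{10}.\tag{2}$$
Both are $O(\log\log n)$.

Two atoms lie in the same *cell* of $u$ if they belong to the same sets $X(w)$, for $w$ at distances $1,\dots,h$ below $u$. For these $w$, the set $X(u,w)$ is a union of cells. A variable $v$ is *split* at $u$ if $E_v$ meets two cells. It is *fine* at $u$ if $|J_v|<2^{-g}$.

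For $U\subseteq V$, define the *token function* $\tau_{u,U}$ as follows. If the cell $Y$ of an atom $e$ includes $E_v$ for some fine $v\in U$, then $\tau_{u,U}(e)=y_u(e)/y_u(Y)$. Otherwise $\tau_{u,U}(e)=0$. So each such cell receives total weight 1. The *token charge* of a position is $(\tau_{r,o^{-1}(r)})_r$. It will limit the number of thresholds that must be remembered to full precision.

**Definition 4.4.** A threshold $t\in[0,b)$ is *admissible* for $P=(u,W,o,C)$ if:

1. $t$ is regular.
2. No variable of $S_t$ is both fine and split at $u$.
3. $\tau_{u,S_t}$ is acceptable for the token charge of $P$.
4. There are no $v\in W$, $v'\in S_t$ and node $w$ at distance greater than $h$ below $u$ such that $E_v\subseteq X(o(v),w)$ and $E_{v'}\subseteq X(u,w)$.

The *sweep decomposition* of $Q$ consists of the plan and all positions reachable from initial ones by steps with admissible thresholds, together with these steps.

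From now on, all positions belong to the sweep decomposition.

**Lemma 4.5.** *Every position has a balanced token charge. In each of the blocks $0,\dots,b-1$, at least $6/10$ of the thresholds are admissible for it.*

**Proof.** The function $\tau_{u,U}$ is monotone and subadditive in $U$. So the first claim follows by induction from Lemma 4.2(a). For the second, we show that each condition fails with probability at most $1/10$. This is already known for Condition 1.

*Condition 2.* Let $v$ be split. Then some $X(w)$ contains one atom of $E_v$ and omits another, where $w$ is at distance at most $h$ below $u$. In the sweep of the parent of $w$, either $J_v=\mathbb R$, or both atoms are live and an anchor lies between their $p$-values. In both cases $J_v$ contains an anchor.

Anchors are regular. So the split variables have a fractional cover of weight at most $b^h(b+3)(2L+3)\kappa$. This bounds the size of a maximal independent set $I$ of fine split variables. In the sweep of $u$, the interval of any fine split variable meets the interval of a member of $I$. Hence the violating thresholds have probability at most $3\cdot2^{-g}|I|$, and (2) applies.

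*Condition 3.* Lemma 3.2(c), applied to the cell of $e$, gives $\mathbb E\,\tau_{u,S_t}(e)\le24y_u(e)$. Now use Lemma 4.2(b).

*Condition 4.* The set $W$ lies in at most $2D(2L+3)$ layers of its origins, each with a cover of weight at most $\kappa$. If $E_v\subseteq X(o(v),w)$, then the cover of the layer of $v$ has weight at least 1 on $X(o(v),w)$. By Lemma 4.1(b), at most $2\kappa D(2L+3)3^j$ nodes $w$ at distance $j$ admit such a $v$. For each of them, a suitable $v'$ exists with probability at most $384K\cdot8^{-j}$, by Lemmas 3.2(c) and 4.1(a). Now use (2). ∎

### 4.4 The Size of a Sweep Decomposition

**Lemma 4.6.** *There are $n^{O(1)}$ positions. In each of them, the variables of $W$ belong to $O(L+(\log\log n)^2)$ layers of their respective origins.*

**Proof.** Fix a position $(u,W,o,C)$ and a sequence of admissible steps leading to it.

*Fact 1: at most one origin is at distance greater than $h$ from $u$.* Suppose $o(v)$ is a proper ancestor of $o(v')$, and both are that far from $u$. When the step at $o(v')$ was taken, $v$ was already remembered with its present origin. By Lemma 4.3(b), that step violated Condition 4 with $w=u$.

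*Fact 2: at most $2\Lambda$ nodes $r$ within distance $h$ of $u$ are the origin of a variable that is fine at $r$.* By Condition 2, such a variable $v$ has $E_v$ inside one cell of $r$. The set $X(r,u)$ is a union of cells and includes $E_v$, so it includes this cell. Hence $r$ contributes at least 1 to $load(u)$ in the token charge, and $load(u)\le2\Lambda$.

Let $\hat T_r=T_r$ for the at most $2\Lambda+1$ nodes of Facts 1 and 2. For the other ancestors within distance $h$, let $\hat T_r$ consist of the variables of $T_r$ that are not fine at $r$. For all remaining ancestors, let $\hat T_r=\emptyset$. Then $o^{-1}(r)\subseteq\hat T_r$ for all $r$. Together these sets have $q=O(L+hg)$ layers, which proves the second claim.

The variables of $S_t$ that are not fine are determined by $\lfloor3\cdot2^gt\rfloor$. So $u$ and all sets $\hat T_r$ can be specified by $O(\log n+hg)=O(\log n)$ bits.

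Let $B_r$ be $\hat T_r$ minus all later sets $\hat T_{r'}$. By Lemma 4.3(b), $o^{-1}(r)=W\cap B_r$. By Lemma 4.3(c), this set is a union of components of $B_r$. The sets $B_r$ have at most $\kappa q=O(\log n)$ components in total. So $O(\log n)$ further bits determine $W$ and $o$. Finally, $C$ is determined by $W$ and one of its variables. ∎

**Theorem 4.7.** *If $adw(Q)\le k$, a sweep decomposition of $Q$ can be computed in NC⁴.*

**Proof.** Build the $D=O(\log n)$ levels of the plan in turn, applying Theorem 3.4 to all nodes of a level in parallel. Then generate the positions level by level, removing duplicates. Admissibility and successors depend only on the plan, the position and the thresholds, and are computable in NC². Lemma 4.6 bounds the size of each level. ∎

## 5 Efficient Query Evaluation

### 5.1 Cheap Assignments

**Definition 5.1.** A *layered set* is a linearly ordered set $W$ of variables, together with:

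- a partition into consecutive layers $V_1,\dots,V_q$;
- for each $V_i$, a fractional cover $z_i:E\to\frac1n\mathbb N$ of weight at most $\kappa$;
- for each $v\in W$, a set $ctx(v)\subseteq W$ of earlier variables, called its *context*.

Let $\alpha$ be a local solution on $W$, and let $v\in e\cap W$. Among the tuples of $R_e$ that agree with $\alpha$ on $e\cap ctx(v)$, let $\phi_e(v,\alpha)$ be the fraction that also agree on $v$. Let $\ell_e(v,\alpha)$ be $-\log\phi_e(v,\alpha)$, rounded up to a multiple of $1/n$. Put
$$cost(\alpha)=\sum_i\sum_{v\in V_i}\sum_{e\in E_v}z_i(e)\,\ell_e(v,\alpha).$$
We call $\alpha$ *cheap* if $cost(\alpha)\le2\Lambda\log N$. A *table* for $W$ is a list of local solutions that contains all cheap ones.

At a node $u$, fix an order of $V$ by nonincreasing $|J_v|$ that keeps layers together. Let the context of $v$ at $u$ consist of its earlier neighbours of the same kind. Their intervals include $J_v$. Hence $S_t$ is a layered set for every admissible $t$.

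For a position $(u,W,o,C)$, order $W$ by origin, with the most recent origin first. Within an origin $r$, use the order, layers, covers and contexts of $r$. The context of $v$ lies in $T_{o(v)}$. By Lemma 4.3(b) and (c), it consists of earlier variables of $W$. So $W$ is a layered set too.

These sets $S_t$ and $W$ are the *layered sets of the decomposition*. By Lemma 4.6, each has $O(L+(\log\log n)^2)$ layers.

A *state* is a pair $(P,\alpha)$, where $P=(u,W,o,C)$ and $\alpha$ is a local solution on $W$. It is *balanced* if the charge
$$f_r(e)=\frac1{\log N}\sum_{v\in e\cap W,\ o(v)=r}z_v(e)\,\ell_e(v,\alpha)$$
is balanced, where $z_v$ and $\ell_e$ refer to the origin of $v$. The *initial states*, formed by an initial position and the empty assignment, are balanced.

A *cut* of the state is a pair $(t,\beta)$, where $t$ is admissible and $\beta$ is a local solution on $S_t$. It is *good* if
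$$f_{t,\beta}(e)=\frac1{\log N}\sum_{v\in e\cap S_t}z_v(e)\,\ell_e(v,\beta),$$
taken at $u$, is acceptable for that charge.

Two cuts $(t,\beta)$ and $(t',\beta')$ are *linked* if $(t,t')$ is a step and $\alpha\cup\beta\cup\beta'$ is a well-defined local solution. Restricting this local solution to the set $W'$ of each successor yields the *successor states* of the link. A *chain* is a sequence of consecutively linked cuts that starts in block 0 and ends in block $b-1$.

**Lemma 5.2.** *Let $(P,\alpha)$ be balanced.*

*(a) $\alpha$ is cheap, and so is $\beta$ for each good cut $(t,\beta)$.*

*(b) The successor states of a link between good cuts are balanced.*

*(c) For each solution $a$ of $Q$, each of the blocks $0,\dots,b-1$ contains a $t$ such that $(t,a|_{S_t})$ is a good cut.*

**Proof.** (a) By Lemma 4.3(b), $f_r$ vanishes outside $X(r,u)$. So $cost(\alpha)=load(u)\log N\le2\Lambda\log N$. By Lemma 4.2(a), $cost(\beta)=f_{t,\beta}(E)\log N\le\Lambda\log N$.

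(b) A variable that keeps its origin also keeps its value and the values of its context. So Lemma 4.2(a) applies.

(c) Fix an atom $e$, and list its variables of one kind in the order of $u$. The context of each meets $e$ in exactly the preceding ones. So their fractions $\phi_e(v,a)$ telescope, and their product is at least $1/|R_e|$. Allowing for rounding and for the three kinds, we get
$$\sum_{v\in e}\ell_e(v,a)\le3\log N .$$
By Lemma 3.2(a), $\mathbb E f_{t,a|S_t}(e)\le24y_u(e)$ for uniform $t$ in a block. Lemmas 4.2(b) and 4.5 now show that at least half of the block gives good cuts. ∎

Let $Ext(P,\alpha)$ be the set of assignments $\gamma$ to $C$ such that $\alpha\cup\gamma$ satisfies all atoms meeting $C$.

**Lemma 5.3.** *Fix a chain $(t_i,\beta_i)_i$ of a state $(P,\alpha)$. Restriction is a bijection from the members of $Ext(P,\alpha)$ that agree with all $\beta_i$ to the product of the sets $Ext(P',\alpha')$ over all successor states of the chain.*

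**Proof.** The indices $i$ with $t_i\in J_v$ are consecutive, so the $\beta_i$ agree with each other. They also agree with $\alpha$. Each variable of $C$ lies either in some $S_{t_i}$ or in exactly one successor component $C'$. So an assignment $\gamma$ to $C$ that agrees with the $\beta_i$ amounts to a family of assignments to these components. It remains to compare the constraints.

An atom meeting a component $C'$ lies in both $C'\cup W'$ and $C\cup W$. On this atom $\alpha\cup\gamma$ coincides with $\alpha'\cup\gamma|_{C'}$.

Let $e$ meet $C$ but no successor component. Choose $i$ with $t_i\le p(e)<t_{i+1}$. Each variable of $e$ lies in $S_{t_i}$, in $S_{t_{i+1}}$, or in the slab between them. In the last case it is not in $C$, so it is in $W$. Hence $e$ is satisfied because the two cuts are linked. ∎

### 5.2 An Alternating Algorithm

> **ALTERNATING ALGORITHM** `sweep-eval`
>
> **Input:** The relations $R_e$, a sweep decomposition, and tables for its layered sets.
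>
> **Procedure** *solve*$(P,\alpha)$
>
> 1. **Guess** one cut in each of the blocks $0,\dots,b-1$, taking the assignments from the tables.
> 2. **Check** that these cuts form a chain.
> 3. **For each** successor state $(P',\alpha')$, check that $\alpha'$ is in its table and that *solve*$(P',\alpha')$ accepts.
>
> **Main:** Accept if *solve* accepts every initial state.

**Lemma 5.4.** *Given a sweep decomposition and tables for its layered sets, BCQ is in LOGCFL.*

**Proof.** By Lemma 5.3 and induction, $Ext(P,\alpha)$ is nonempty for every accepted state. So acceptance implies that $Q$ has a solution.

Conversely, let $a$ be a solution. At a balanced state $(P,a|_W)$, guess the good cuts of Lemma 5.2(c). They form a chain. The successor states are balanced and again restrict $a$. All these assignments are cheap, so they occur in the tables. By induction the algorithm accepts.

A configuration needs only a constant number of pointers to positions, thresholds and table entries. The components of the calls at any one depth are disjoint, so a computation tree contains at most $nD$ calls. Apply Proposition 2.1. ∎

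### 5.3 Computing the Tables in Functional LOGCFL

Fix a layered set $W$ with $q=O(\log n)$ layers. We give each cheap assignment a name of $O(\log N)$ bits, and then show how to decode names.

Let $\Omega$ be the vertex set of a graph from Proposition 2.3, with $\delta=1/(4\kappa)$ and $\kappa n\le|\Omega|\le4\kappa n$. For each layer $i$, label $nz_i(e)$ vertices with the atom $e$. Label the remaining vertices with a dummy atom that has no variables and is always true. A uniform vertex has label $e\in E$ with probability at most $z_i(e)$. Its label contains a given $v\in V_i$ with probability at least $\delta$.

Choose $s'=O(\log n)$ with $n\eta^{s'}\le1/4$, and an even $s=O(\log\log n)$ with $(s+s')^2\eta^{s/2}\le1$. A *seed* consists of three walks. They supply vertices $\nu_j$ for the odd $j\le s$, the even $j\le s$, and the $j$ with $s<j\le s+s'$, respectively. A seed has $O(\log n)$ bits.

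Let $e_{ij}$ be the label of $\nu_j$ for layer $i$. The seed is *covering* if, for every $i$, the atoms $e_{ij}$ cover $V_i$. Because of the third walk, a random seed is covering with probability at least $3/4$.

Call each pair $(i,j)$ a *slot*.

- Its *scope* is $e_{ij}\cap(V_1\cup\dots\cup V_i)$.
- Its *predecessors* are all slots of earlier layers, and the slots $(i,j')$ with $j'<j$ and $j'\le s$.
- Its *new* variables are those of $e_{ij}\cap V_i$ that lie in the scope of no predecessor.
- Its *candidates* are the restrictions of the tuples of $R_{e_{ij}}$ to its scope.

For a covering seed, every variable of the scope that is not new lies in the scope of a predecessor.

Give a candidate $\sigma$ the weight $\prod_{v\text{ new}}\phi_{e_{ij}}(v,\sigma)$. Group the candidates by their values on the variables that are not new. The weights in a group sum to at most 1: contexts contain only earlier variables, so the new variables can be summed out from last to first. Sort each group by decreasing weight, breaking ties lexicographically. The place of $\sigma$ in its group is its *rank*. Ranks are computable in logspace, and
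$$\log rank(\sigma)\le\sum_{v\text{ new}}\ell_{e_{ij}}(v,\sigma).\tag{3}$$

Put $c_0=1+\sum_{j\ge1}j\eta^{\lfloor j/2\rfloor}$. A *name* is a covering seed together with positive integers $m_{ij}$ such that
$$\sum_{i,j}j\lfloor\log m_{ij}\rfloor\le4c_0\Lambda\log N .$$
A local solution *has* this name if its restriction to the scope of each slot $(i,j)$ has rank $m_{ij}$.

**Lemma 5.5.** *The names can be enumerated in logspace. Every cheap local solution has a name, and no two local solutions have the same name.*

**Proof.** For each layer, list the pairs $(j,m_{ij})$ with $m_{ij}\ge2$, followed by an end marker. Write $j$ in unary and $m_{ij}$ in self-delimiting binary. Together with the seed, this takes $O(q+\log N)=O(\log N)$ bits. This proves the first claim.

Let $\alpha$ be cheap, and choose the three walks independently at random. Let $v\in V_i$ and $e\in E_v$. If $v$ is new in a slot $(i,j)$ with $j\le s$, then the labels of the first $\lfloor j/2\rfloor$ vertices of the walk of the other parity all miss $v$. That walk is independent of $\nu_j$. So
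$$\Pr[e_{ij}=e\text{ and }v\text{ is new in }(i,j)]\le z_i(e)\,\eta^{\lfloor j/2\rfloor}.$$
For $j>s$, the same argument gives the bound $z_i(e)\eta^{s/2}$.

By (3), the ranks $m_{ij}$ of $\alpha$ therefore satisfy
$$\mathbb E\sum_{i,j}j\log m_{ij}\le c_0\,cost(\alpha)\le2c_0\Lambda\log N .$$
So the inequality required of a name holds with probability at least $1/2$. Hence it holds for some covering seed.

Finally, the values on the scopes of the predecessors of a slot determine the group of its candidate, and the rank then determines the candidate. Since the scopes cover $W$, uniqueness follows by induction. ∎

With few layers, this induction can be run directly.

**Lemma 5.6.** *If $q=O((\log\log n)^2)$, a table for $W$ can be computed in $\mathrm L^{\rm LOGCFL}$.*

**Proof.** Given a name, the following alternating procedure verifies a candidate $\sigma$ for a slot. It checks that $\sigma$ has the prescribed rank. Then, for each predecessor, it guesses a candidate that agrees with $\sigma$ on common variables, and verifies it recursively.

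By induction, at most one candidate is accepted for each slot. If $\alpha$ has the name, its restrictions are accepted.

A candidate is stored as a pointer to a tuple, so logarithmic space suffices. The recursion depth is at most $q(s+1)=O((\log\log n)^3)$. Each slot has at most $q(s+s')=(\log n)^{O(1)}$ predecessors. So there are $2^{O((\log\log n)^4)}\le n^{O(1)}$ calls, and verification is in LOGCFL.

For each name, a transducer asks this oracle for the accepted candidates. It outputs their union if that is a local solution on $W$. ∎

For $\Theta(\log n)$ layers, the computation trees above may be too large. We use the structure of the query a second time.

Let $W$ be a layered set of the sweep decomposition of $Q$. The sum of the covers of its layers is a fractional cover of $W$ of weight $O(\log n)$. Moreover, $adw(Q[W])\le k$. So Section 4 applies to $Q[W]$ with $\rho=O(\log n)$, that is, with $L=O(\log\log n)$.

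**Definition 5.7.** A *complete* sweep decomposition of $Q$ is a sweep decomposition of $Q$ together with, for each of its layered sets $W$, a sweep decomposition of $Q[W]$ built from this cover.

**Theorem 5.8.** *Fix $k$. For queries with $adw(Q)\le k$, a complete sweep decomposition can be computed from the hypergraph of $Q$ in NC⁴. When it is given as additional input, BCQ is in LOGCFL.*

**Proof.** For the first claim, apply Theorem 4.7 to $Q$, and then to all the projections in parallel.

Let $W$ be a layered set of the decomposition of $Q$. All layered sets of the decomposition of $Q[W]$ have $O((\log\log n)^2)$ layers. By Lemmas 5.6 and 5.4 and Proposition 2.2, the query $Q[W]$ can therefore be evaluated in LOGCFL, *whatever its relations are*.

Now take a name for $W$, with ranks computed from the original relations. For each slot $(i,j)$, delete from the projected relation of $e_{ij}$ all tuples whose restriction to the scope has a rank other than $m_{ij}$. This is a logspace operation. The solutions of the resulting instance of $Q[W]$ are exactly the local solutions having this name. By Lemma 5.5 there is at most one.

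For each variable and each value, ask the oracle whether the instance has a solution once the variable is fixed to that value. The answers reveal the solution, if there is one. Doing this for all names yields a table for $W$ in $\mathrm L^{\rm LOGCFL}$.

Thus all tables for $Q$ are computable in $\mathrm L^{\rm LOGCFL}$. A second application of Lemma 5.4 and Proposition 2.2 completes the proof. ∎

An accepting tree of `sweep-eval` determines a solution. Each variable takes its value from the call in which it lies both in the component and in a guessed cut. So, by Proposition 2.2, a solution can be found in NC² once the complete decomposition is given.

### 5.4 Counting Solutions

A solution may agree with many chains. Inclusion–exclusion removes this ambiguity.

**Theorem 5.9.** *Fix $k$. For queries with $adw(Q)\le k$, the problems BCQ, finding a solution, and #BCQ are in NC⁴.*

**Proof.** Only counting remains. Compute a complete sweep decomposition and duplicate-free tables. By Lemma 5.2(a), the tables contain all balanced states and all their good cuts. These can be recognized in NC².

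For a balanced state, put $val(P,\alpha)=|Ext(P,\alpha)|$ if $\alpha$ extends to a solution of $Q$, and $val(P,\alpha)=0$ otherwise. The answer is the product of the values of the initial states.

For all balanced states in parallel, restrict the relations to the tuples agreeing with $\alpha$, and find a solution $a^\circ$ extending $\alpha$ if there is one. Consider a state for which $a^\circ$ exists. Let $\mathcal C$ be the set of its chains whose cuts are good and agree with $a^\circ$ outside $C$. Write $|c|$ for the number of cuts of a chain $c$. We claim that
$$val(P,\alpha)=\sum_{c\in\mathcal C}(-1)^{|c|-b}\prod_{(P',\alpha')\text{ successor of }c}val(P',\alpha').\tag{4}$$

Let $\gamma\in Ext(P,\alpha)$. The assignment $a$ that equals $\gamma$ on $C$ and $a^\circ$ elsewhere is a solution. Let $G_i$ be the set of thresholds $t$ in block $i$ for which $(t,a|_{S_t})$ is a good cut. By Lemma 5.2(c), each $G_i$ is nonempty. The chains of $\mathcal C$ that agree with $\gamma$ correspond to the choices of a nonempty subset of each $G_i$. Their signs therefore sum to
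$$\prod_{i=0}^{b-1}\ \sum_{\emptyset\ne G\subseteq G_i}(-1)^{|G|-1}=1 .$$
Summing over $\gamma$ and using Lemma 5.3 gives (4) with $|Ext(P',\alpha')|$ in place of $val(P',\alpha')$.

If the product of these cardinalities is zero for a chain, so is the product of the values. If it is nonzero, Lemma 5.3 gives a $\gamma$ agreeing with the chain. The corresponding solution $a$ extends every $\alpha'$, so the two products are again equal. This proves (4).

The right side of (4) is a weighted sum over the paths of an acyclic graph of polynomial size, whose vertices are cuts and whose edges are links. It is computable in NC² by matrix powering. All values are at most $N^n$, so they have polynomial length. Evaluating the $D=O(\log n)$ levels from the bottom up is therefore in NC³. ∎

## 6 Sweep Decompositions vs Related Notions

The adaptive, submodular, fractional hypertree, hypertree and query widths satisfy
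$$adw(Q)\le subw(Q)\le fhw(Q)\le hw(Q)\le qw(Q)$$
[12, 15, 21]. So Theorems 5.8 and 5.9 apply whenever one of them is bounded. Some classes have bounded $fhw$ and unbounded $hw$ [15], and some have bounded $subw$ and unbounded $fhw$ [20, 21].

For a class $\mathcal H$ of hypergraphs, let BCQ$(\mathcal H)$ and #BCQ$(\mathcal H)$ denote the problems with the promise that the query hypergraph lies in $\mathcal H$. Marx [21] ruled out fixed-parameter tractability beyond bounded submodular width under the Exponential Time Hypothesis. We use the following strengthening.

**Proposition 6.1** (Lanzinger [18, Theorem 1.4])**.** *If $\mathcal H$ is recursively enumerable and has unbounded submodular width, then BCQ$(\mathcal H)$, parameterized by the size of the hypergraph, is W[1]-hard.*

**Theorem 6.2.** *Assume FPT ≠ W[1]. For a recursively enumerable class $\mathcal H$ of hypergraphs, the following are equivalent.*

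*(a) $\mathcal H$ has bounded submodular width.*

*(b) #BCQ$(\mathcal H)$ is in NC⁴.*

*(c) BCQ$(\mathcal H)$ is in NC.*

*(d) BCQ$(\mathcal H)$ is solvable in polynomial time.*

*(e) BCQ$(\mathcal H)$ is fixed-parameter tractable.*

*In this case, BCQ$(\mathcal H)$ is in LOGCFL after an NC⁴ preprocessing of the hypergraph alone.*

**Proof.** Theorem 5.9 gives (a) ⇒ (b). The implications (b) ⇒ (c) ⇒ (d) ⇒ (e) are immediate, and Proposition 6.1 gives (e) ⇒ (a). The last statement is Theorem 5.8. ∎

Hypertree width retains three advantages. First, its polynomials have small degree, whereas our constants are far too large for practical use. Second, it can be recognized exactly. Our construction uses the width bound only to terminate the loop in Lemma 3.3, so on an arbitrary query it either succeeds or correctly reports $adw(Q)>k$, but it does not decide the width. Third, hypertree decompositions can themselves be computed in $\mathrm L^{\rm LOGCFL}$ [12]. We do not know whether this holds for sweep decompositions. If it does, the preprocessing can be dropped from Theorem 5.8.
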